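# Stein's Paradox in Random-Effect Bandits Starts at Five Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

A random-effect bandit draws its arm means i.i.d. from an unknown distribution, so each arm carries information about the others. We ask whether this information can be used at no risk. Can one policy have a lower Bayes regret than the optimal flat-prior policy, whatever the mean and variance of the effects? For Gaussian rewards, and shift-invariant policies that first pull every arm once, this is possible if and only if there are $K\ge5$ arms. The threshold is the same for every horizon $n\ge K+2$, and is one more than in estimation. With five arms, a single policy wins for all log-concave effect distributions at once. We also find the exact price of an unknown effect variance. For Gaussian effects of growing variance, the largest attainable fraction of an oracle's saving is $(K-4)/(K-2)$, and James–Stein shrinkage with constant $K-4$ attains it.

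## 1 INTRODUCTION

In a multi-armed bandit, an agent learns the mean rewards of $K$ arms while trying to pull the best one. Zhu and Kveton (2022) model these means as random effects with mean $\mu_0$ and variance $\sigma_0^2$. Their algorithm ReUCB shrinks each sample mean towards an estimate of $\mu_0$. They show that this lowers the estimation error, and they bound the Bayes regret when $\sigma_0^2$ is known. In their experiments, estimating $\sigma_0^2$ appears to cost nothing.

In estimation, it is understood when shrinkage needs no such knowledge (Stein, 1956; James and Stein, 1961). With four or more means, shrinking towards the grand mean beats the sample means for all $\mu_0$ and $\sigma_0^2$ (Lindley, 1962). It recovers a fraction $(K-3)/(K-1)$ of what could be saved by knowing $\sigma_0^2$ (Efron and Morris, 1973).

These results do not transfer to regret. A bandit algorithm gains nothing from better estimates of arms that it will not pull, and its estimates determine which data it collects. We therefore ask how many arms are needed before pooling lowers the *regret* for all $\mu_0$ and $\sigma_0^2$. Our baseline is the Bayes-optimal policy for independent flat priors, which is the bandit counterpart of the sample mean.

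There are three results. First, for $K\ge5$, an explicit policy beats the baseline on a nonparametric class of effect distributions, at every location and scale. Second, for $K\le4$, a policy that is never worse than the baseline under Gaussian effects can differ from it only in breaking ties. Third, for Gaussian effects of large variance, we determine the best possible saving and a policy that attains it. All three results compare actual regrets at a fixed horizon, rather than upper bounds.

## 2 RANDOM-EFFECT BANDITS

There are $K\ge2$ arms and $n=K+h$ rounds, where $h\ge2$. The means $\mu_1,\dots,\mu_K$ are i.i.d. from a distribution $G$ with mean $\mu_0$ and variance $\sigma_0^2\in(0,\infty)$. The rewards of arm $k$ are i.i.d. $\mathcal N(\mu_k,1)$. Any other known noise variance reduces to this case by scaling. A policy $\pi$ that pulls arm $I_t$ in round $t$ has Bayes regret
$$R_n(\pi;G)=\mathbb E\sum_{t=1}^n\big(\max_k\mu_k-\mu_{I_t}\big).$$

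Throughout, a *policy* may be randomized and has two properties, both shared by ReUCB and UCB1:

- It pulls arm $t$ in round $t\le K$. We denote these first rewards by $x\in\mathbb R^K$.
- It is *shift invariant*: adding a constant to all rewards does not change its actions.

We write $x_{\max}=\max_kx_k$, and $\tilde x=x-\bar x\mathbf 1$ for the centered vector. The current sample mean and pull count of arm $k$ are $\bar r_k$ and $n_k$.

A *flat policy* $\pi^0$ treats the $\mu_k$ as independent $\mathcal N(\bar r_k,1/n_k)$ variables, and maximizes the expected remaining reward by backward induction. Ties are broken by any shift-invariant rule. With $L=hK$, it has the following properties.

**(F1)** In round $n$, it pulls an arm with the highest sample mean.

**(F2)** After round $K$, an arm whose sample mean exceeds all others by more than $L$ is pulled.

Property (F2) holds because the posterior expectation of $\max_k\mu_k$ is at most $\max_k\bar r_k+K$. So the remaining rounds cannot make up an immediate loss of more than $hK$.

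The *saving* of $\pi$ is
$$S(\pi;G)=R_n(\pi^0;G)-R_n(\pi;G).$$
For Gaussian $G$, it does not depend on $\mu_0$ and we write $S(\pi;\sigma_0)$. We call $\pi^0$ *admissible* if no policy has $S(\pi;\sigma_0)\ge0$ for all $\sigma_0$ with strict inequality for some $\sigma_0$. Finally, $S^*(\sigma_0)=\max_\pi S(\pi;\sigma_0)$ is the saving of an oracle that knows $\sigma_0$ but not $\mu_0$. This is what ReUCB knows in the analysis of Zhu and Kveton.

## 3 ALGORITHMS

Suppose that two arms have almost equal sample means and all other arms look worse. Shrinkage lowers the less-pulled arm more, and so favors the more-pulled one. Our first algorithm acts on this only in the last round, on an event where the effect can be computed exactly. Let $v=1+1/h$.

> **Algorithm 1: Stay**, with parameters $\epsilon\in(0,1/2]$ and $\ell\ge1$.
>
> Follow $\pi^0$, with one exception in round $n$.
>
> 1. Check that a single arm $i$ was pulled in rounds $K+1,\dots,n-1$, and that each of its $h-1$ earlier sample means exceeds $\bar r_i+L+1$.
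> 2. If so, let $j=\arg\max_{k\ne i}x_k$ and compute
> $$y=x_j-\bar r_i,\qquad z=\frac{h\bar r_i+x_j}{h+1}-1,\qquad \gamma=\frac{\mathbb 1\{x_k<z\text{ for all }k\ne i,j\}}{\ell+\sum_{k\ne i,j}(z-x_k)},$$
> where $\gamma=0$ if the indicator is zero.
> 3. If $0<\int_0^ye^{-w^2/(2v)}dw<\epsilon\gamma$, pull $i$ instead of $j$.

Our second algorithm shrinks in every round.

> **Algorithm 2: ReJS$(b)$**, with parameter $b>0$.
>
> After round $K$, subtract $b\,\tilde x_{\max}/(1+|\tilde x|^2)$ from each of the first rewards. Then run $\pi^0$ on the altered history.

ReJS lowers the estimate of arm $k$ in proportion to $1/n_k$. For large $\sigma_0$, the estimator in ReUCB lowers it by about $(\bar r_k-\bar x)/(n_k\sigma_0^2)$. So ReJS applies the same correction to the leading arms, with $b/(1+|\tilde x|^2)$ in place of $\sigma_0^{-2}$.

### 3.1 Related Algorithm Designs

Dimmery et al. (2019) use James–Stein estimates in online experiments, including with Thompson sampling. Adusumilli et al. (2026) study empirical Bayes estimation after adaptive experiments. Basu et al. (2021) learn a bandit prior from a sequence of tasks, whereas we have one task. Gupta and Kallus (2022) analyze pooling across a large number of one-shot optimization problems. We know of no earlier result that determines when pooling within one bandit lowers its Bayes regret uniformly over an unknown prior.

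## 4 REGRET ANALYSIS

Let $\mathcal G_M$ be the set of distributions that have a density of total variation at most $M/\sigma_0$. This class is closed under shifts and rescaling. A log-concave density is unimodal and bounded by $1/\sigma_0$ (Lovász and Vempala, 2007, Lemma 5.5). Thus $\mathcal G_2$ contains every nondegenerate log-concave distribution.

**Theorem 1.** *Let $n\ge K+2$ and let $\pi^0$ be any flat policy.*

*(1) Let $K\ge5$. For every $M$, there are $\epsilon$, $\ell$, and $c>0$, depending only on $K$, $n$, and $M$, such that*
$$S(\mathrm{Stay};G)\ge c\min\{\sigma_0^2,\sigma_0^{-3}\}\qquad\text{for all }G\in\mathcal G_M.$$

*(2) Let $K\le4$. If $S(\pi;\sigma_0)\ge0$ for all $\sigma_0$, then $\pi$ almost surely pulls only arms that are optimal under the flat prior. Moreover, ties can be broken so that $\pi^0$ is admissible.*

*In particular, an admissible flat policy exists if and only if $K\le4$.*

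**Theorem 2.** *Let $K\ge5$ and $n\ge K+2$. As $\sigma_0\to\infty$, $\sigma_0^3S^*(\sigma_0)$ has a finite positive limit, and*
$$\frac{S(\mathrm{ReJS}(b);\sigma_0)}{S^*(\sigma_0)}\to\frac{2b}{K-2}-\frac{b^2}{(K-2)(K-4)}.$$
*At $b=K-4$, this limit is $(K-4)/(K-2)$. It cannot be improved, because every policy $\pi$ satisfies*
$$\liminf_{\sigma_0\to\infty}\frac{S(\pi;\sigma_0)}{S^*(\sigma_0)}\le\frac{K-4}{K-2}.$$

### 4.1 Discussion

The number five comes from a count of dimensions. Stein's phenomenon needs three. Shift invariance removes one of the $K$ available. A second is lost because, for dispersed arms, shrinkage changes a decision only when the two leaders are nearly tied. This leaves $K-2\ge3$. The same count turns the fraction $(K-3)/(K-1)$ of Efron and Morris, whose relative-savings criterion we borrow, into $(K-4)/(K-2)$.

The choice of $b$ matters. Estimating $\sigma_0^{-2}$ by the inverse sample variance corresponds to $b=K-1$. For $K=5$ or $6$ and large $\sigma_0$, this is *worse* than not pooling. The constant $b=K-3$, which is optimal in estimation, has limiting fraction zero at $K=5$.

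The dependence on $\sigma_0$ in Theorem 1 is optimal for Gaussian effects. For large $\sigma_0$, this follows from Theorem 2. For bounded $\sigma_0$, the posterior mean of an arm given $n$ rewards has variance at most $n\sigma_0^4$. Hence every policy has $\mathbb E\mu_{I_t}=\mu_0+O(\sigma_0^2)$. So Stay earns a fixed fraction of the oracle's saving at all scales.

The proof of part (1) uses only (F1) and (F2). It therefore also improves the greedy policy, and UCB1 with its bonus removed in the last round.

Asymptotic analyses (Lai, 1987) and finite-time upper bounds (Atsidakou et al., 2023) do not resolve regret differences of this size. Imbens et al. (2025) study admissibility in best-arm identification, through error exponents. Our negative results use the limiting-prior method of Blyth (1951), and the quadratic form below parallels that of Brown (1971). Montiel Olea et al. (2026) apply Blyth's method with Gaussian scale mixtures to a static control problem.

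Our results have limitations. They concern Bayes regret, Gaussian noise of known variance, and policies as defined in Section 2. The constant $c$ is small and not optimized, so Stay is an existence proof rather than a practical proposal. ReJS is shown to help only for large $\sigma_0$.

### 4.2 Proof of Theorem 1(1)

Take $\mu_0=0$, and write $s=\sigma_0$ and $m=K-2\ge3$. Let $g$ be the density of $G$, let $\phi_v$ be the $\mathcal N(0,v)$ density, and let $f=g*\phi_1$ be the density of a first reward. Then $\|g\|_\infty\le M/s$ and $\|f\|_\infty\le\min\{1,M/s\}$. Constants $c,C>0$ depend only on $K$, $n$, and $M$.

**Step 1: An exact formula.** Draw all rewards in advance. For an ordered pair $(i,j)$, define $y$, $z$, and $\gamma$ as in Algorithm 1, with $\bar r_i$ the mean of the first $h$ rewards of arm $i$. Let $y_*$ solve $\int_0^{y_*}e^{-w^2/(2v)}dw=\epsilon\gamma$. The integrand exceeds $1/2$ on $[0,1]$, so $y_*\le2\epsilon\gamma\le1$.

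Let $E_i$ be the event that the first $h-1$ running means of arm $i$ exceed $\bar r_i+L+1$. It depends only on Gaussian residuals. Thus it has a fixed probability $p_0>0$, and is independent of $\mu$, $\bar r_i$, and the other arms.

On $E_i\cap\{0<y<y_*\}$, we have $x_k<\bar r_i<x_j<\bar r_i+1$ for all $k\ne i,j$. By (F2) and (F1), $\pi^0$ then pulls $i$ in rounds $K+1,\dots,n-1$ and pulls $j$ in round $n$. So these events are disjoint, and their union is the event on which Stay departs from $\pi^0$.

By symmetry, take $(i,j)=(1,2)$ and put $\Delta=\mu_1-\mu_2$. Given $\mu$, the variable $y\sim\mathcal N(-\Delta,v)$ is uncorrelated with $z$, and hence independent of $\gamma$. Therefore
$$S(\mathrm{Stay};G)=K(K-1)p_0\,\mathbb E\Big[\Delta\phi_v(\Delta)\int_0^{y_*}e^{-w^2/(2v)}e^{-w\Delta/v}dw\Big].$$
For $w\le y_*$, we have $|e^{-w\Delta/v}-1|\le2\epsilon\gamma|\Delta|e^{|\Delta|}$. It follows that
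$$S(\mathrm{Stay};G)\ge K(K-1)p_0(\epsilon T_1-2\epsilon^2T_2),\tag{1}$$
where $T_1=\mathbb E[\Delta\phi_v(\Delta)\gamma]$ and $T_2=\mathbb E[\Delta^2\phi_v(\Delta)e^{|\Delta|}\gamma^2]$.

**Step 2: Averaging over the other arms.** For $t>0$, let $F_t(z)=\int_0^\infty e^{-tw}f(z-w)\,dw$. Then
$$F_t\le\min\{1,\|f\|_\infty/t\},\qquad F_t'=f-tF_t,\qquad|F_t'|\le\|f\|_\infty.$$
Write the reciprocal in $\gamma$ as a Laplace integral. Averaging $\gamma$ and $\gamma^2$ over $x_3,\dots,x_K$ gives, respectively,
$$\Psi(z)=\int_0^\infty e^{-t\ell}F_t(z)^m\,dt\qquad\text{and}\qquad\int_0^\infty te^{-t\ell}F_t(z)^m\,dt.$$
Because $m\ge3$, the second integral is at most $2\|f\|_\infty^2$. For the same reason,
$$|\Psi'|=m\Big|\int_0^\infty e^{-t\ell}F_t^{m-1}(f-tF_t)\,dt\Big|\le\frac Cs\min\Big\{\frac1\ell,\frac1s\Big\}.\tag{2}$$
The variable $\Delta$ has variance $2s^2$ and density at most $M/s$. So $\mathbb E[\Delta^2\phi_v(\Delta)e^{|\Delta|}]\le C\min\{s^2,s^{-1}\}$, and
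$$T_2\le C\min\{s^2,s^{-3}\}.\tag{3}$$

Next, $z=z_0+\kappa\Delta$, where
$$\kappa=\frac{h-1}{2(h+1)}>0,\qquad z_0=\frac{\mu_1+\mu_2}2-1+\zeta,$$
and $\zeta\sim\mathcal N(0,1/(h+1))$ is independent of $\mu$. The pairs $(z_0,\Delta)$ and $(z_0,-\Delta)$ have the same law. With an independent $U$ uniform on $[-1,1]$, and $Z=z_0+U\kappa\Delta$, we get
$$T_1=\tfrac12\mathbb E\big[\Delta\phi_v(\Delta)\{\Psi(z_0+\kappa\Delta)-\Psi(z_0-\kappa\Delta)\}\big]=\kappa\,\mathbb E\big[\Delta^2\phi_v(\Delta)\Psi'(Z)\big].\tag{4}$$

**Step 3: Large $s$.** Let $s\ge1$ and $\eta=\zeta-1+U\kappa\Delta$. By (4), $T_1=\kappa\int\chi\Psi'$, where
$$\chi(z)=\int\Delta^2\phi_v(\Delta)\,\mathbb E_{\zeta,U}\big[g(z-\eta+\Delta/2)\,g(z-\eta-\Delta/2)\big]\,d\Delta.$$
The variation bound gives $\|g(\cdot+w)-g\|_1\le|w|M/s$ and $\|f-g\|_1\le M/s$. Hence
$$\|\chi-vf^2\|_1\le Cs^{-2}.\tag{5}$$

The key point is that $\int f^2\Psi'$ is positive whatever the shape of $f$. Since $F_t$ vanishes at $\pm\infty$, we have $\int F_t^{m+1}F_t'=0$. Therefore
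$$\int f^2F_t^{m-1}F_t'=\int(f^2-t^2F_t^2)F_t^{m-1}F_t'=\int(f+tF_t)(f-tF_t)^2F_t^{m-1}\ge0.\tag{6}$$

To quantify this, let $A$ be the set of $z\in[-6s,6s]$ that lie above the median of $f$ and satisfy $f(z)\ge1/(100s)$. By Chebyshev's inequality, $\int_Af\ge\frac12-\frac1{18}-\frac{12}{100}>\frac14$. For $z\in A$ and $t\le\frac1{200}\min\{1/\ell,1/s\}$,
$$F_t(z)\ge e^{-12st}\big(\tfrac12-\tfrac1{18}\big)\ge\tfrac13,\qquad tF_t(z)\le f(z)/2.$$
So (6) is at least $cs^{-2}$ for these $t$. Integrating over $t$, and using (2) and (5),
$$T_1\ge(cs^{-2}-Cs^{-3})\min\{1/\ell,1/s\}.$$
Thus there is an $s_0\ge1$, *independent of $\ell$*, such that $T_1\ge c/(\ell s^3)$ for all $s\ge s_0$.

**Step 4: Bounded $s$.** Let $s\le s_0$ and $z_*=8s_0+2$. By Chebyshev's inequality, $f=g*\phi_1\ge c$ on $[-z_*-1,z_*]$. Hence $F_t\ge c$ on $[-z_*,z_*]$ for $t\le1$. The formula for $\Psi'$ gives
$$\Psi'(z)\ge\frac c\ell\mathbb 1\{|z|\le z_*\}-\frac m{\ell^2}.$$
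With probability at least $c$, we have $|\mu_1|,|\mu_2|\le4s$, $|\Delta|\ge s/(8M)$, and $|\zeta|\le1$. On this event, $|Z|\le z_*$ and $\Delta^2\phi_v(\Delta)\ge cs^2$. So (4) yields $T_1\ge cs^2/\ell-Cs^2/\ell^2$.

Fix $\ell$ so large that the second term is at most half of the first. Together with Step 3, this gives $T_1\ge c\min\{s^2,s^{-3}\}$ for all $s$. The claim follows from (1) and (3) for small enough $\epsilon$. ∎

### 4.3 Savings Under Gaussian Effects

The remaining proofs share one expansion, which we develop here.

A *plan* is a rule for the last $h$ rounds that uses only the rewards from those rounds. A policy assigns a plan $\pi_x$ to each $x$. Under $\mathbb P^x$, let $\mu=x+\xi$ with $\xi\sim\mathcal N(0,I_K)$. Run a plan $p$ and the plan $\pi^0_x$ on the same table of future rewards. Let $D_p=\sum_{t>K}(\mu_{I_t}-\mu_{I_t^0})$, where $I_t$ and $I_t^0$ are their respective pulls.

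Let $\mathcal H=\{x:\sum_kx_k=0\}$. For a function $q\ge0$ of $\tilde\mu$, define
$$W(\pi,q)=\int_{\mathcal H}\mathbb E^x[q(\mu)D_{\pi_x}]\,dx,\qquad W^*(q)=\int_{\mathcal H}\max_p\mathbb E^x[q(\mu)D_p]\,dx.$$
Take $q_\lambda(\mu)=e^{-\lambda|\tilde\mu|^2}$ with $\lambda=1/(2\sigma_0^2)$. By shift invariance, the saving is an integral over $\mu\in\mathcal H$ against the density $c_K\lambda^{(K-1)/2}q_\lambda$. Translating this integral by the noise in the first rewards gives
$$S(\pi;\sigma_0)=c_K\lambda^{(K-1)/2}W(\pi,q_\lambda),\qquad S^*(\sigma_0)=c_K\lambda^{(K-1)/2}W^*(q_\lambda).\tag{7}$$
Since $|D_p|\le2h|\tilde\mu|$, both $|W(\pi,q_\lambda)|$ and $W^*(q_\lambda)$ are at most $C\lambda^{-K/2}$.

Let $d_k=x_{\max}-x_k$, and let $d$ be the gap between the two largest coordinates of $x$. For $0<\delta=O(1)$, call $u>0$ a *$(\theta,\delta)$-weight* at $x$ if $|\log u(\xi)|\le O(1)+|\xi|^2/8$ and
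$$u(\xi)=1+\sum_k(\theta+\beta d_k)\xi_k+\rho(\xi),\qquad\theta=O(\delta),\quad|\beta|+\|\rho\|_2=O(\delta^2).$$
Norms of random variables are taken under $\mathbb P^x$. Write $p(\hat\theta)=\pi^0_{x+\hat\theta\mathbf 1}$.

**Lemma 3.** *There is a function $a(x)$ such that, for every $(\theta,\delta)$-weight $u$ and every $\hat\theta=O(\delta)$,*
$$\max_p\mathbb E^x[uD_p]=a(x)\theta^2+\delta^2\omega,\qquad\mathbb E^x[uD_{p(\hat\theta)}]=a(x)(2\theta\hat\theta-\hat\theta^2)+\delta^2\omega'.$$
*Here $|a|,|\omega|,|\omega'|\le Ce^{-cd^2}$, with constants depending only on $K$, $h$, and the implied constants above.*

*Suppose further that $d>0$ is fixed, the gaps of the other $K-2$ arms diverge, and $\delta\to0$. Then $\omega,\omega'\to0$, and $a(x)$ tends to a limit $a_2(d)$ that depends only on $d$ and $h$.*

The proof is in Appendix A.

**Integration over spheres.** Let $K\ge4$ and consider the sphere $|x|=r$ in $\mathcal H$. Where arm $i$ is first and arm $j$ is second, write
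$$x=\tfrac d2(e_i-e_j)+\sqrt{r^2-d^2/2}\;\vartheta,$$
with $\vartheta$ a unit vector in $\mathcal H\cap\{x_i=x_j\}$. The surface density in $(d,\vartheta)$ is $2^{-1/2}r(r^2-d^2/2)^{(K-4)/2}\le r^{K-3}$.

Fix $(d,\vartheta)$ and let $r\to\infty$. For almost every choice, either $x$ leaves this region, or the other gaps diverge and $x_{\max}/r\to\vartheta_i$. By dominated convergence, there is a constant $B$ such that
$$\int_{|x|=r}a(x)x_{\max}^2=(B+o(1))r^{K-1},\qquad\int_{|x|=r}(|\omega|+|\omega'|)=o(1)\,r^{K-3}\tag{8}$$
as $r\to\infty$ and $\delta\to0$. The $o(1)$ terms are bounded for all $r>0$.

**Gaussian priors.** Let $\lambda\le1/16$, $x\in\mathcal H$, and $r=|x|\le1/\lambda$. The ratio
$$q_\lambda(x+\xi)/q_\lambda(x)=\exp(-2\lambda\langle x,\xi\rangle-\lambda|\tilde\xi|^2)$$
is a weight with $\theta=-2\lambda x_{\max}$, $\beta=2\lambda$, and $\delta^2=\lambda+\lambda^2r^2$. The region $r>1/\lambda$ contributes $O(e^{-c/\lambda})$ to $W$ and $W^*$, because there either $|\tilde\mu|$ or $|\xi|$ exceeds $1/(2\lambda)$. For every $K\ge2$, Lemma 3 therefore gives
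$$W^*(q_\lambda)\le C\lambda\int_{\mathcal H}e^{-\lambda r^2/2-cd^2}dx+O(e^{-c/\lambda})\le C\lambda^{2-K/2}.\tag{9}$$

**Scale mixtures.** For $\max\{0,K/2-2\}<\alpha\le K$, let $\nu_\alpha$ be the $\mathrm{Gamma}(\alpha,1)$ distribution, and put
$$\bar q_\alpha(\mu)=\int q_\lambda(\mu)\,\nu_\alpha(d\lambda)=(1+|\tilde\mu|^2)^{-\alpha}.$$
By (9), $\int W^*(q_\lambda)\,\nu_\alpha(d\lambda)<\infty$. So the positive part of $\mathbb E^x[q_\lambda D_{\pi_x}]$ is jointly integrable, and
$$W(\pi,\bar q_\alpha)=\int W(\pi,q_\lambda)\,\nu_\alpha(d\lambda)\in[-\infty,\infty).\tag{10}$$

For $\mu=x+\xi$, we have $1+r^2\le2(1+|\tilde\mu|^2)(1+|\xi|^2)$. Hence
$$\|\nabla^2\bar q_\alpha(x+\xi)\|\le\frac{C\alpha}{1+r^2}\,\bar q_\alpha(x)(1+|\xi|^2)^{K+1}.$$
Also, $\log\bar q_\alpha$ is $K$-Lipschitz. Thus $\bar q_\alpha(x+\xi)/\bar q_\alpha(x)$ is a weight, uniformly in $\alpha$, with
$$\delta^2=\frac\alpha{1+r^2},\qquad\theta=-2\delta^2x_{\max},\qquad\beta=2\delta^2.\tag{11}$$

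### 4.4 Proof of Theorem 1(2)

We first show that $W^*(\bar q_\alpha)\to0$ as $\alpha\downarrow0$. For $K\le3$, Lemma 3 and (11) give
$$W^*(\bar q_\alpha)\le C\alpha\int_{\mathcal H}\frac{e^{-cd^2}}{1+r^2}\,dx.$$
The integral is finite, because each subspace $\mathcal H\cap\{x_i=x_j\}$ has dimension at most one.

For $K=4$, (8) and (11) give
$$W^*(\bar q_\alpha)\le\int_0^\infty\big(C\alpha+\varepsilon(r)\big)\frac{\alpha r\,dr}{(1+r^2)^{1+\alpha}},$$
where $\varepsilon$ is bounded, does not depend on $\alpha$, and vanishes at infinity. The measure $\alpha r(1+r^2)^{-1-\alpha}dr$ has total mass $1/2$, and its mass on any bounded interval tends to zero. So again $W^*(\bar q_\alpha)\to0$.

Now suppose that $S(\pi;\sigma_0)\ge0$ for all $\sigma_0$. By (7) and (10), $W(\pi,\bar q_\alpha)\ge0$. Therefore
$$\int_{\mathcal H}\Big(\max_p\mathbb E^x[\bar q_\alpha D_p]-\mathbb E^x[\bar q_\alpha D_{\pi_x}]\Big)dx\le W^*(\bar q_\alpha)\to0.$$
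The integrand is nonnegative. Since $\bar q_\alpha\uparrow1$, its lower limit is at least $-\mathbb E^xD_{\pi_x}\ge0$. By Fatou's lemma, $\mathbb E^xD_{\pi_x}=0$ for almost every $x$. Hence $\pi$ almost surely takes only actions that are optimal in the flat dynamic program. The null sets of histories are the same for all $\mu$, so this holds on every instance.

For the last claim, consider the policies that take only such actions. By backward induction, choose $\pi^0$ among them to minimize the Gaussian Bayes regret averaged over $\sigma_0\sim\mathrm{Exp}(1)$. Any $\pi$ with nonnegative savings belongs to this class, so its average saving is at most zero. Its saving is continuous in $\sigma_0$, and thus vanishes identically. ∎

### 4.5 Proof of Theorem 2

**The oracle.** Apply Lemma 3 and (8) to the Gaussian weights. After rescaling $r$ by $\lambda^{-1/2}$, dominated convergence gives, as $\lambda\to0$,
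$$W^*(q_\lambda)=(B+o(1))\int_0^\infty4\lambda^2r^{K-1}e^{-\lambda r^2}dr=\big(2B\,\Gamma(K/2)+o(1)\big)\lambda^{2-K/2}.\tag{12}$$
By (7), $\sigma_0^3S^*(\sigma_0)$ converges to a positive multiple of $B$. Theorem 1(1) shows that $B>0$.

**ReJS.** For $x\in\mathcal H$, ReJS uses the plan $p(\hat\theta)$ with $\hat\theta=-bx_{\max}/(1+r^2)$. Apply Lemma 3 with $\delta^2=\lambda+\lambda^2r^2+(1+r^2)^{-1}$. Dominated convergence still applies, because $r^{K-5}$ is integrable at zero. Up to an error $o(\lambda^{2-K/2})$,
$$W(\mathrm{ReJS}(b),q_\lambda)=B\int_0^\infty\Big(\frac{4\lambda b}{r^2}-\frac{b^2}{r^4}\Big)r^{K-1}e^{-\lambda r^2}dr=\frac B2\Big[4b\,\Gamma\big(\tfrac K2-1\big)-b^2\,\Gamma\big(\tfrac K2-2\big)\Big]\lambda^{2-K/2}.$$
Dividing by (12) gives the stated limit.

**Optimality.** Suppose that $S(\pi;\sigma_0)\ge\varrho S^*(\sigma_0)$ for some $\varrho>0$ and all large $\sigma_0$. Let $\alpha\downarrow\alpha_0=K/2-2$. The values of $\lambda$ bounded away from zero contribute $O(1)$ to (10). So (12) gives
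$$W(\pi,\bar q_\alpha)\ge(\varrho+o(1))\frac{2B\,\Gamma(\alpha_0+2)}{\Gamma(\alpha_0)(\alpha-\alpha_0)}.$$

On the other hand, by (8) and (11), the radial integrand of $W^*(\bar q_\alpha)$ is bounded on bounded intervals. As $r\to\infty$, it equals $(4B\alpha^2+o(1))\,r^{-1-2(\alpha-\alpha_0)}$, uniformly in $\alpha$. Thus
$$W^*(\bar q_\alpha)=\frac{2B\alpha_0^2+o(1)}{\alpha-\alpha_0}.$$
Since $W\le W^*$,
$$\varrho\le\frac{\alpha_0^2\,\Gamma(\alpha_0)}{\Gamma(\alpha_0+2)}=\frac{\alpha_0}{\alpha_0+1}=\frac{K-4}{K-2}.\qquad∎$$

## 5 CONCLUSIONS

From five arms on, the random-effect structure lowers Bayes regret without any knowledge of $\mu_0$ or $\sigma_0^2$. With fewer arms, pooling that does more than break ties must lose for some $\sigma_0^2$. Neither this threshold nor the limiting fraction $(K-4)/(K-2)$ depends on the horizon.

Two questions remain. We have not treated policies that shrink towards a fixed origin, and by analogy with estimation we expect them to need one arm fewer. We also do not know whether ReJS$(K-4)$ has a positive saving at every $\sigma_0$.

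## A Proof of Lemma 3

Relabel the arms so that $x_1\ge x_2\ge\dots\ge x_K$. For a plan $p$, let $Y_p=\sum_{t>K}(\mu_{I_t}-\mu_1)$. Then $D_p=Y_p-Y_{p(0)}$.

**Step 1: Optimal plans rarely pull distant arms.** Let $p$ maximize $\mathbb E^x[uY_p]$ for a weight $u$. Such a plan exists by backward induction. Let $\mathbb Q$ be the probability measure proportional to $u\,\mathbb P^x$, and fix an event $E=\{I_t=k\}$ of positive probability.

Switching to arm 1 from round $t$ onwards, on the event $E$, cannot improve $p$. Since $\mu_l-\mu_1\le-d_l+2|\xi|$ for all $l$, this gives $\mathbb E_{\mathbb Q}[|\xi|\mid E]\ge d_k/(2h)$. The bound on $\log u$ gives $\mathbb E_{\mathbb Q}e^{|\xi|^2/8}\le C$. By Jensen's inequality, $\mathbb Q(E)\le Ce^{-cd_k^2}$. Moreover, $\mathbb P^x(E)^2\le\mathbb E^x[u\mathbb 1_E]\,\mathbb E^x[1/u]\le C\,\mathbb Q(E)$. Hence
$$\mathbb P^x(p\text{ pulls }k)\le Ce^{-cd_k^2},\qquad\|Y_p\|_4\le Ce^{-cd^2}.\tag{13}$$
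The second bound uses $|Y_p|\le h\sum_{k\ge2}(d_k+2|\xi|)\mathbb 1\{p\text{ pulls }k\}$.

Let $\Sigma=\sum_k\xi_k$ and $u_\theta=e^{\theta\Sigma-K\theta^2/2}$. This is a $(\theta,\delta)$-weight with $\beta=0$, and $u_\theta\mathbb P^x=\mathbb P^{x+\theta\mathbf 1}$. The plan $p(\theta)$ is optimal for it. So (13) also holds for $p(0)$, $p(\theta)$, and $p(\hat\theta)$. Below, $p$ is one of these three plans or the optimal plan for $u$.

**Step 2: Only the common shift matters.** For $k\ge2$, the variable $Y_p\mathbb 1\{p\text{ does not pull }k\}$ is independent of $\xi_k$. By (13) and Hölder's inequality, $|\mathbb E^x[\xi_kD_p]|\le Ce^{-cd_k^2}$. The same quantity is at most $\|D_p\|_2$. Taking the geometric mean of these bounds gives $\sum_kd_k|\mathbb E^x[\xi_kD_p]|\le C\|D_p\|_2^{1/2}$. Comparing the expansions of $u$ and $u_\theta$, we obtain
$$\big|\mathbb E^x[(u-u_\theta)D_p]\big|\le C\delta^2\|D_p\|_2^{1/2}.\tag{14}$$
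The same bounds give $|\mathbb E^x[(u'-1)D_p]|\le C\delta$, where $u'$ is the weight for which $p$ is optimal. Since $\mathbb E^x[u'D_p]\ge0$,
$$\mathbb E^xD_p\ge-C\delta.\tag{15}$$

**Step 3: A quadratic expansion.** By shift invariance, the optimal value $V=\max_{p'}\mathbb E^x[u_\tau Y_{p'}]$ does not depend on $\tau$. So the smooth function $\tau\mapsto\mathbb E^x[u_\tau Y_{p(\hat\theta)}]$ attains its maximum $V$ at $\tau=\hat\theta$, and its derivative vanishes there.

For $\tau=O(\delta)$, we have $\|\partial_\tau^2u_\tau-(\Sigma^2-K)\|_2=O(\delta)$. Define
$$a(x)=-\tfrac12\mathbb E^x\big[(\Sigma^2-K)Y_{p(0)}\big].$$
Taylor's theorem and (13) give
$$\mathbb E^x[u_\theta Y_{p(\hat\theta)}]=V-a(x)(\theta-\hat\theta)^2+O\big(\delta^2\|D_{p(\hat\theta)}\|_2+\delta^3e^{-cd^2}\big).$$

Subtracting the case $\hat\theta=0$ and applying (14) proves the second expansion of the lemma. Taking $\hat\theta=\theta$ gives the lower bound in the first expansion. For the upper bound, apply (14) to the optimal plan $p$ for $u$, and use $\mathbb E^x[u_\theta D_p]\le\mathbb E^x[u_\theta D_{p(\theta)}]$. In both expansions,
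$$|\omega|,|\omega'|\le C\Big(\max_p\|D_p\|_2^{1/2}+\delta e^{-cd^2}\Big),\tag{16}$$
where the maximum is over the four plans. The bounds on $a$, $\omega$, and $\omega'$ now follow from (13).

**Step 4: The two-armed problem has no ties.** Consider the flat problem with arms 1 and 2 only. With $j$ rounds left, let $\Lambda_j$ be the value of pulling arm 1 minus that of pulling arm 2. Then $\Lambda_1=\bar r_1-\bar r_2$. Pulling the two arms in either order has the same value, which yields the identity of Berry (1972); see also Yu (2011):
$$\Lambda_j=\mathbb E_1\max\{\Lambda_{j-1},0\}+\mathbb E_2\min\{\Lambda_{j-1},0\}.$$
Here $\mathbb E_k$ averages over one pull of arm $k$. That pull adds a nondegenerate centered Gaussian increment to $\bar r_1-\bar r_2$, whose law depends only on $n_k$.

By induction, for fixed pull counts, $\Lambda_j$ is strictly increasing in $\bar r_1-\bar r_2$ and tends to $\pm\infty$ with it. So it has at most one zero. At counts $(1,1)$, that zero is at the origin by symmetry. At all other counts, $\bar r_1-\bar r_2$ has a continuous law.

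Thus, for $d>0$, the optimal two-armed plan $p_*$ almost surely meets no tie. Let $\Lambda_*>0$ be the smallest $|\Lambda_j|$ along its path. By considering the first deviation, any two-armed plan $p'$ satisfies
$$\mathbb E^x[Y_{p_*}-Y_{p'}]\ge\mathbb E^x\big[\Lambda_*\mathbb 1\{p'\text{ deviates from }p_*\}\big].\tag{17}$$

**Step 5: The limit.** Shift the rewards so that $x_1=0$ and $x_2=-d$. Let the other gaps diverge and $\delta\to0$. The two-armed problem is fixed along this limit.

Let $p'$ follow $p$ until it would pull an arm $k\ge3$, and pull arm 1 from then on. By (13), $\|Y_p-Y_{p'}\|_2\to0$. By (15) and the optimality of $p(0)$, we have $\mathbb E^xY_{p'}\ge\mathbb E^xY_{p_*}-o(1)$. Then (17) shows that $p'$ deviates from $p_*$ with vanishing probability. Fourth moments are bounded, so $\|Y_p-Y_{p_*}\|_2\to0$.

This holds for all four plans, including $p(0)$. Hence $\|D_p\|_2\to0$, and $\omega,\omega'\to0$ by (16). Finally, $Y_{p_*}$ is independent of $\xi_3,\dots,\xi_K$, so
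$$a(x)\to a_2(d):=-\tfrac12\mathbb E\big[((\xi_1+\xi_2)^2-2)\,Y_{p_*}\big].\qquad∎$$
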